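\documentclass[a4paper]{article}

\usepackage{amsthm,mathtools,amssymb,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rm}[Lem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Ls}{Ls}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Long Time Limit of Diffusion Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability distribution on a manifold has several competing notions of a mean. Among them are the diffusion means, the most likely starting points of a Brownian motion run for a given time. D\"usberg and Eltzner showed that on real projective spaces the long time limits of diffusion means are extrinsic means in the isometric Veronese embedding. Here we give a short proof of their theorem for all dimensions and radii. The heat kernel falls short of its diagonal value by a sum of squares. As a consequence, the normalized negative log-likelihood lies above the extrinsic Fr\'echet function at all times and converges to it pointwise, which suffices to locate the limits of its minimizers. No special functions or remainder estimates are needed. The argument works on every connected compact homogeneous manifold, with the first eigenmap in place of the Veronese embedding.
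\end{abstract}

\section{Introduction}
\label{sec:intro}

Data on a manifold cannot be averaged by adding them up, so a mean has to be defined as the minimizer of an expected loss. Squared geodesic distance as the loss gives the \textit{intrinsic mean set}. Squared Euclidean distance in an embedding gives the \textit{extrinsic mean set}, see \citet{BP2003}. The negative logarithm of the heat kernel at time $t$ gives the \textit{diffusion mean set} of \citet{EHHS2023}.

As $t \to 0$, diffusion means accumulate at intrinsic means, see \citet{EHHS2023} and, for limit theorems that are uniform in small times, \citet{Cao2026}. For $t \to \infty$, \citet{EHHS2023} showed that on spheres they accumulate at extrinsic means. \citet{DE2024}, building on the thesis \citet{D2024}, proved the same for real projective spaces in the isometric embedding of \citet{Zhang2009}. Both works start from explicit formulas for the heat kernel and isolate the first non-constant term. For projective spaces, the only proof we know is that of \citet{DE2024}. It bounds the Gegenbauer polynomials, controls a Taylor expansion of the logarithm through two Cauchy products, computes chordal distances by induction on the dimension, and finally rescales to other radii.

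In this paper we prove their theorem without any of these steps. We keep the idea of \citet{EHHS2023} to rescale the log-likelihood by the slowest decaying exponential, but we compare the heat kernel $p(x,y,t)$ with its value on the diagonal instead of its equilibrium value. The difference is a sum of squares, whose first terms form the squared chordal distance. Therefore the remaining terms and the nonlinearity of the logarithm both produce errors of the same sign. This gives an exact inequality between the two objective functions, and convergence then has to be checked only at one fixed extrinsic mean.

The tools are classical. The sum of squares is the squared diffusion distance of \citet{BBG1994} and \citet{CL2006}, whose Fr\'echet functions were studied by \citet{DLKM2016}. Passing to minimizers by a lower bound and a pointwise limit is a standard device of variational convergence, see \citet[Chapter~7]{RW1998}. It is also well known that the Veronese embedding is given by first eigenfunctions, cf.\ \citet{T1966} and \citet{DCW1971}, and that its extrinsic means are leading eigenvectors, see \citet{BP2003}. Our contribution is to combine these into a short proof. We take for granted only the two textbook results stated as Theorems~\ref{thm:expansion} and~\ref{thm:harmonics}.

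\section{Preliminaries}
\label{sec:prelim}

Throughout, $\cM$ is a connected compact Riemannian manifold of positive dimension without boundary, $p$ is the heat kernel of $\partial_t = \frac12 \Delta$, and $X$ is a random variable on $\cM$. We call $\cM$ \emph{homogeneous} if its isometries act transitively.

\begin{Thm}[Heat kernel expansion]\label{thm:expansion}
\citep{Chavel1984,Grigoryan2009}
The kernel $p$ is continuous, strictly positive and invariant under isometries. The space $L^2(\cM,\mathbb{R})$ has an orthonormal basis of smooth eigenfunctions $\varphi_0, \varphi_1, \dots$ of $-\frac12\Delta$ with eigenvalues $0 = \lambda_0 < \lambda_1 \le \lambda_2 \le \dots \to \infty$, where $\varphi_0$ is constant. For any such basis, all $x,y \in \cM$ and all $t>0$,
\[
p(x,y,t) = \sum_{j=0}^\infty e^{-\lambda_j t} \varphi_j(x)\varphi_j(y),
\]
and the series converges absolutely.
\end{Thm}

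If $N$ is the multiplicity of $\lambda_1$, we call $\Psi := (\varphi_1, \dots, \varphi_N) : \cM \to \mathbb{R}^N$ a \emph{first eigenmap}. Next we recall the two kinds of means and the limits by which they are compared.

\begin{Def}[Mean sets and their limits]\label{def:means}
\citep{EHHS2023,DE2024}
\begin{enumerate}[1)]
\item The \emph{diffusion $t$-mean set} and the \emph{extrinsic mean set} for a continuous map $\Theta$ from $\cM$ to a Euclidean space are
\[
E_t(X) := \argmin_{y \in \cM} \E[-\ln p(X,y,t)], \qquad
M_\Theta(X) := \argmin_{y \in \cM} \E\big[\|\Theta(X) - \Theta(y)\|^2\big].
\]
\item For sets $A_k \subseteq \cM$, the \emph{Kuratowski lower limit} $\Li_k A_k$ consists of the limits of sequences $y_k \in A_k$, and the \emph{upper limit} $\Ls_k A_k$ consists of the limits of such sequences along subsequences of the indices. With intersections taken over all increasing sequences $0 < t_k \to \infty$, set
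\[
E_\infty^{lower}(X) := \bigcap_{(t_k)} \Li_k E_{t_k}(X), \qquad
E_\infty^{upper}(X) := \bigcap_{(t_k)} \Ls_k E_{t_k}(X).
\]
\end{enumerate}
\end{Def}

Both mean sets are non-empty, since they consist of the minimizers of continuous functions on a compact space. Clearly $E_\infty^{lower}(X) \subseteq E_\infty^{upper}(X)$.

\begin{Def}[Real projective space and Veronese embedding]\label{def:rp}
For $m \ge 1$ and $r>0$, let $\RP^m(r)$ be the Riemannian quotient of the sphere $\mathbb{S}^m(r) \subset \mathbb{R}^{m+1}$ by $x \mapsto -x$. Let $V$ be the space of symmetric $(m+1)\times(m+1)$ matrices of trace zero, with inner product $\langle A, B\rangle = \tr(AB)$. The \emph{Veronese embedding} is
\[
\Phi : \RP^m(r) \to V, \qquad \Phi([x]) := \frac{1}{\sqrt2\, r}\left(xx^T - \frac{r^2}{m+1} I\right).
\]
\end{Def}

The space $\RP^m(r)$ is homogeneous under $O(m+1)$. The map $\Phi$ is injective, and it is isometric because $d\Phi_x(v) = (xv^T + vx^T)/(\sqrt2\, r)$ has norm $\|v\|$ for $v \perp x$. From $\tr(xx^Tyy^T) = \langle x,y\rangle^2$ we get
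\begin{equation}\label{eq:chord}
\|\Phi([x]) - \Phi([y])\|^2 = r^2 - \frac{\langle x,y\rangle^2}{r^2}, \qquad
\|\Phi([x])\| = R := r\sqrt{\frac{m}{2(m+1)}}.
\end{equation}

\begin{Rm}
This is the setting of \citet{DE2024}. They use the recursively defined map of \citet{Zhang2009}, scaled to radius $r$. Written out, its components are
\[
\frac{x_ix_j}{r} \quad (i<j), \qquad \frac{x_1^2 + \dots + x_k^2 - k x_{k+1}^2}{r\sqrt{2k(k+1)}} \quad (1 \le k \le m).
\]
These are the coordinates of $\Phi$ in the orthonormal basis of $V$ formed by the matrices $(e_ie_j^T + e_je_i^T)/\sqrt2$ and $\diag(1,\dots,1,-k,0,\dots,0)/\sqrt{k(k+1)}$. They take limits in the residual metric, which by \eqref{eq:chord} is $\|\Phi([x]) - \Phi([y])\|/r$ and thus induces the manifold topology.
\end{Rm}

Finally, we need the spectrum of the sphere.

\begin{Thm}[Spherical harmonics]\label{thm:harmonics}
\citep[Chapter~II]{Chavel1984}
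The eigenvalues of $-\Delta$ on $\mathbb{S}^m(r)$ are $l(l+m-1)/r^2$ for $l = 0,1,2,\dots$. The $l$-th eigenspace consists of the restrictions of the homogeneous harmonic polynomials of degree $l$ on $\mathbb{R}^{m+1}$.
\end{Thm}

\section{Convergence of Diffusion Means on Real Projective Spaces}
\label{sec:realproj}

The proof rests on two lemmas. The first compares the log-likelihood with the squared chordal distance of a first eigenmap. The second identifies this map on $\RP^m(r)$. The convergence of the mean sets then follows from one chain of inequalities.

\subsection{Bounds on the Likelihood}

Let $\cM$ be homogeneous. Then $a_t := p(x,x,t)$ does not depend on $x$, and we can define
\[
\varepsilon_t := \frac{e^{-\lambda_1 t}}{2a_t}, \qquad
\rho_t(x,y) := -\frac{1}{\varepsilon_t} \ln \frac{p(x,y,t)}{a_t}.
\]
Since $\rho_t$ is an increasing affine function of $-\ln p$, the minimizers of $y \mapsto \E[\rho_t(X,y)]$ are exactly the points of $E_t(X)$.

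\begin{Lem}\label{lem:bounds}
For all $x,y \in \cM$ and $t>0$ one has $\rho_t(x,y) \ge \|\Psi(x) - \Psi(y)\|^2$. As $t \to \infty$, the functions $\rho_t$ are eventually bounded by a common constant, and $\rho_t(x,y) \to \|\Psi(x) - \Psi(y)\|^2$.
\end{Lem}

\begin{proof}
Fix $x,y$ and put $D := \|\Psi(x) - \Psi(y)\|^2$. Inserting the heat kernel expansion into $p(x,x,t) + p(y,y,t) - 2p(x,y,t)$ and dividing by $2a_t$ gives
\[
1 - \frac{p(x,y,t)}{a_t} = \varepsilon_t D_t, \qquad \text{where} \quad
D_t := \sum_{j=1}^\infty e^{-(\lambda_j - \lambda_1)t} \big(\varphi_j(x) - \varphi_j(y)\big)^2 .
\]
The first $N$ terms of $D_t$ add up to $D$, and each of the others decreases to $0$. Hence $D_t$ decreases to $D$ by dominated convergence. As $p>0$, we have $0 \le \varepsilon_t D_t < 1$, so the inequalities $s \le -\ln(1-s) \le s/(1-s)$ for $0 \le s<1$ yield
\[
D \;\le\; D_t \;\le\; \rho_t(x,y) \;\le\; \frac{D_t}{1 - \varepsilon_t D_t}.
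\]
Now $\varepsilon_t \to 0$ because $a_t \ge \varphi_0^2 > 0$, and $D_t \le D_1 < 1/\varepsilon_1$ for $t \ge 1$. Thus the right hand side tends to $D$, and it is at most $2/\varepsilon_1$ once $t \ge 1$ and $\varepsilon_t \le \varepsilon_1/2$.
\end{proof}

\subsection{The First Eigenmap of Real Projective Space}

\begin{Lem}\label{lem:veronese}
There is a $c>0$ such that $c\,\Phi$, written in an orthonormal basis of $V$, is a first eigenmap of $\RP^m(r)$.
\end{Lem}

\begin{proof}
Eigenfunctions on $\RP^m(r)$ are the even eigenfunctions on the sphere. By Theorem~\ref{thm:harmonics}, the eigenspace of $\lambda_1$ therefore consists of the harmonic quadratic forms
\[
x^TAx = \sqrt2\, r\, \langle A, \Phi([x])\rangle, \qquad A \in V.
\]
It suffices to show that their $L^2$ norm is a fixed positive multiple of $\|A\|$, since an orthonormal basis of $V$ then gives an orthogonal basis of the eigenspace whose elements have equal norms. Both norms are invariant under rotations, so let $A = \diag(b_1,\dots,b_{m+1})$. Integrating over $\RP^m(r)$, set $\alpha := \int x_1^4$ and $\beta := \int x_1^2x_2^2$. Then $\sum_i b_i = 0$ gives
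\[
\int (x^TAx)^2 = \alpha \sum_i b_i^2 + \beta \sum_{i \ne j} b_ib_j = (\alpha - \beta)\|A\|^2,
\]
and $\alpha - \beta = \frac12 \int (x_1^2 - x_2^2)^2 > 0$.
\end{proof}

\subsection{Convergence of Diffusion Mean Sets}

\begin{Thm}\label{thm:homogeneous}
Let $\cM$ be homogeneous with first eigenmap $\Psi$. Then $\Ls_k E_{t_k}(X) \subseteq M_\Psi(X)$ for every sequence $t_k \to \infty$. In particular,
\[
E_\infty^{lower}(X) \subseteq E_\infty^{upper}(X) \subseteq M_\Psi(X).
\]
If $M_\Psi(X)$ is a single point, the three sets are equal.
\end{Thm}

\begin{proof}
Let $F(y) := \E[\|\Psi(X) - \Psi(y)\|^2]$ and fix $z \in M_\Psi(X)$. For any $t_k \to \infty$ and any $y_k \in E_{t_k}(X)$, Lemma~\ref{lem:bounds}, the minimality of $y_k$ and bounded convergence give
\[
F(y_k) \;\le\; \E[\rho_{t_k}(X,y_k)] \;\le\; \E[\rho_{t_k}(X,z)] \;\longrightarrow\; F(z) = \min F .
\]
Since $F$ is continuous, every accumulation point of $(y_k)$ lies in $M_\Psi(X)$, which proves the inclusions. If $M_\Psi(X) = \{z\}$, compactness forces $y_k \to z$, and so $z \in E_\infty^{lower}(X)$.
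\end{proof}

We can now prove the main result of \citet{DE2024}. The following statement contains their Theorems~3.8, 3.11 and~3.15, as well as their extension to arbitrary radii.

\begin{Thm}\label{thm:main}
Let $m \ge 1$ and $r>0$, let $X$ be a random variable on $\RP^m(r)$, and let $M := M_\Phi(X)$ be its extrinsic mean set in the isometric embedding $\Phi$.
\begin{enumerate}[1)]
\item The sets $E_\infty^{lower}(X)$ and $E_\infty^{upper}(X)$ are contained in $M$, and
\[
M = \big\{[y] \in \RP^m(r) : y \text{ is an eigenvector for the largest eigenvalue of } \E[XX^T]\big\}.
\]
\item If this eigenvalue has multiplicity $1$, then $E_\infty^{lower}(X) = E_\infty^{upper}(X) = M$.
\item If $\mu := \E[\Phi(X)] \neq 0$ and $R\mu/\|\mu\|$ lies in the image of $\Phi$, then
\[
E_\infty^{lower}(X) = E_\infty^{upper}(X) = M = \big\{\Phi^{-1}(R\mu/\|\mu\|)\big\}.
\]
\end{enumerate}
\end{Thm}

\begin{proof}
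By Lemma~\ref{lem:veronese} we may take $\Psi = c\,\Phi$, so Theorem~\ref{thm:homogeneous} applies with $M_\Psi(X) = M$. It only remains to describe $M$. By \eqref{eq:chord},
\[
\E\big[\|\Phi(X) - \Phi([y])\|^2\big] \;=\; r^2 - \frac{y^T\E[XX^T]y}{r^2} \;=\; 2R^2 - 2\langle \mu, \Phi([y])\rangle .
\]
On $\mathbb{S}^m(r)$, the middle expression is minimal exactly at the eigenvectors for the largest eigenvalue, which proves 1). If that eigenvalue is simple, $M$ is a single point, which proves 2). Under the assumption of 3), the Cauchy--Schwarz inequality shows that the last expression is minimal exactly when $\Phi([y]) = R\mu/\|\mu\|$. Since $\Phi$ is injective, $M$ is again a single point.
\end{proof}

Part 3) is stated in \citet{DE2024} for $r = \sqrt{2(m+1)/m}$, where $R = 1$, and with the additional assumption of multiplicity $1$. The proof shows that this assumption is automatic.

\section{Outlook}
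\label{sec:outlook}

The projective space entered the convergence proof only through Lemma~\ref{lem:veronese}. On a sphere, the first eigenmap is a multiple of the inclusion into $\mathbb{R}^{m+1}$, so Theorem~\ref{thm:homogeneous} also gives the long time result of \citet{EHHS2023}.

\citet[Conjecture~4.1]{DE2024} expect the same behavior on every connected compact symmetric space whose isometric embedding of least dimension is unique up to Euclidean motions, and they suggest an approach through first eigenfunctions. Symmetric spaces are homogeneous, so Theorem~\ref{thm:homogeneous} supplies the analytic part of this approach: the long time limits are extrinsic means for any embedding that is a multiple of $\Psi$ up to a Euclidean motion. Whether the embeddings in the conjecture are of this form is a geometric question that we do not settle here. In general, $\Psi$ need not be an embedding at all. For example, on a product of two circles of different lengths it depends only on the longer circle.

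\begin{thebibliography}{99}

\bibitem[B\'erard et~al.(1994)]{BBG1994}
B\'erard, P., G.~Besson, and S.~Gallot (1994).
Embedding Riemannian manifolds by their heat kernel.
\emph{Geometric and Functional Analysis}~4, 373--398.

\bibitem[Bhattacharya and Patrangenaru(2003)]{BP2003}
Bhattacharya, R. and V.~Patrangenaru (2003).
Large sample theory of intrinsic and extrinsic sample means on manifolds.~I.
\emph{Annals of Statistics}~31, 1--29.

\bibitem[Cao(2026)]{Cao2026}
Cao, Y. (2026).
Uniform limit theorems for diffusion means on compact Riemannian manifolds.
arXiv:2601.02832.

\bibitem[Chavel(1984)]{Chavel1984}
Chavel, I. (1984).
\emph{Eigenvalues in Riemannian Geometry}. Academic Press.

\bibitem[Coifman and Lafon(2006)]{CL2006}
Coifman, R.~R. and S.~Lafon (2006).
Diffusion maps.
\emph{Applied and Computational Harmonic Analysis}~21, 5--30.

\bibitem[D\'iaz~Mart\'inez et~al.(2016)]{DLKM2016}
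D\'iaz~Mart\'inez, D.~H., C.~H. Lee, P.~T. Kim, and W.~Mio (2016).
Probing the geometry of data with diffusion Fr\'echet functions.
arXiv:1605.04955.

\bibitem[do~Carmo and Wallach(1971)]{DCW1971}
do~Carmo, M.~P. and N.~R. Wallach (1971).
Minimal immersions of spheres into spheres.
\emph{Annals of Mathematics}~93, 43--62.

\bibitem[D\"usberg(2024)]{D2024}
D\"usberg, T. (2024).
Master's thesis, as cited in D\"usberg and Eltzner (2024).

\bibitem[D\"usberg and Eltzner(2024)]{DE2024}
D\"usberg, T. and B.~Eltzner (2024).
The long time limit of diffusion means.
arXiv:2411.01888.

\bibitem[Eltzner et~al.(2023)]{EHHS2023}
Eltzner, B., P.~E.~H. Hansen, S.~F. Huckemann, and S.~Sommer (2023).
Diffusion means in geometric spaces.
\emph{Bernoulli}~29, 3141--3170. arXiv:2105.12061.

\bibitem[Grigor'yan(2009)]{Grigoryan2009}
Grigor'yan, A. (2009).
\emph{Heat Kernel and Analysis on Manifolds}. American Mathematical Society and International Press.

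\bibitem[Rockafellar and Wets(1998)]{RW1998}
Rockafellar, R.~T. and R.~J.-B. Wets (1998).
\emph{Variational Analysis}. Springer.

\bibitem[Takahashi(1966)]{T1966}
Takahashi, T. (1966).
Minimal immersions of Riemannian manifolds.
\emph{Journal of the Mathematical Society of Japan}~18, 380--385.

\bibitem[Zhang(2009)]{Zhang2009}
Zhang, Y. (2009).
Isometric embeddings of real projective spaces into Euclidean spaces.
\emph{Differential Geometry and its Applications}~27, 100--103.

\end{thebibliography}

\end{document}
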